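\documentclass[aps,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\bra}[1]{{\langle #1|}}
\newcommand{\ket}[1]{{|#1\rangle}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scB}{\mathcal{B}}
\newcommand{\scR}{\mathcal{R}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\qedbox}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Hamiltonian-Driven Shadow Tomography on a Lattice\\
Is Slow When the Readout Sees the Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random lattice circuits of logarithmic depth give classical shadows as efficient as global Clifford measurements. We ask whether a time-independent local Hamiltonian can do the same. We study nonadaptive, ancilla-free protocols on $N$ qubits in $d$ dimensions, driven for a time at most $T$ by bounded, few-body, short-range Hamiltonians. If the Hamiltonians have an extensive diagonal part in the readout basis, we prove that estimating the fidelity of a random GHZ-type state takes $\exp[\Omega(N/(1+T)^d)]$ samples, for every ensemble and every estimator. Polynomial sample complexity therefore requires a time linear in the side of the lattice, up to a logarithm. With random readout axes, an extensive energy variance can replace the assumption on the diagonal part. The bound also covers driven dynamics that conserves a local charge with an extensive diagonal part. For that larger class, its exponent is optimal in one dimension up to a logarithm. Finally, for finite-range Hamiltonians whose readout statistics depend on temperature at some fixed order of the high-temperature expansion, almost every Pauli observable costs $\exp(N^{\Omega(1)})$ times more samples than with Clifford measurements, up to a polynomially long time.
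\end{abstract}

\maketitle

\emph{Introduction.}---
Classical shadows let one measure a quantum state first and choose the observables afterwards~\cite{HKP}. With a random global Clifford unitary before the readout, the variance for an observable $O$ is at most $3\Tr O^2$. Any fidelity can then be estimated from a number of samples that is independent of the number $N$ of qubits.

Hu and You~\cite{HuYou} proposed to replace the circuit by the evolution $e^{-iHt}$ under a random Hamiltonian. For the Gaussian unitary ensemble (GUE), they found that a time of order one already gives Clifford efficiency for Pauli observables. A GUE Hamiltonian couples all qubits at once, and they posed the treatment of locality as an open problem. Later proposals use local dynamics between layers of random single-qubit gates~\cite{HuChoiYou}, a single Hamiltonian evolved for long random times~\cite{LiuHaoHu}, or clean ancillas~\cite{Tran,McGinley}.

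For circuits, locality has turned out to be a mild restriction. Depth $O(\log N)$ on a line suffices for fidelity estimation~\cite{Bertoni,SHH}, and Cho, Oh and Kim obtained an unbiased estimator with variance $O(\Tr O^2)$ at that depth~\cite{ChoOhKim}. Light cones alone thus leave room for a Hamiltonian protocol that runs in logarithmic time.

There are indications that conserved quantities change the picture. The energy of a random product state keeps its entanglement below the maximum~\cite{YHuang}. Cui \emph{et al.} used the same quantity to show that constant-local Hamiltonians cannot form unitary 2-designs with additive error below an inverse polynomial in $N$~\cite{Cui}, and Ref.~\cite{HouYang} gives a version for state designs. Long-wavelength modes delay the formation of symmetric designs in random number-conserving circuits~\cite{Hearth}. Numerical and hydrodynamic studies find that conservation laws also delay anticoncentration~\cite{Tirrito,LiuZhouChen}. These results do not bound the cost of tomography, because forming a design is not necessary for efficient shadows~\cite{ChoOhKim}.

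In this work we prove such a bound. For nonadaptive, ancilla-free protocols driven by short-range Hamiltonians with an extensive diagonal part, the sample complexity is exponential in $N/(1+T)^d$, where $T$ is the evolution time and $d$ the lattice dimension. Under these assumptions, Hamiltonian evolution needs exponentially more time than a circuit, however the ensemble is chosen.

The mechanism is the complementarity between which-path information and interference~\cite{Englert}. The energy in a region of side much larger than $T$ hardly changes during the evolution, and the readout gives a noisy estimate of it. A single bit string therefore carries about $N/T^d$ weak clues to the energy profile of the input. Together they distinguish two random product states almost perfectly, which hides the relative phase of their superposition. The main work is to make this argument exponentially accurate for an arbitrary interacting Hamiltonian. We do so without any assumption of chaos or of a transport law.

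\emph{Setup of Shadow Tomography.}---
The $N=L^d$ qubits occupy the torus $(\mathbb Z/L\mathbb Z)^d$ with the maximum-norm distance. Open boundaries are a special case. We write $D=2^N$ and $\tau(\cdot)=\Tr(\cdot)/D$.

In one run, a unitary $U$, called the \emph{setting}, acts on a fresh copy of $\rho$, and all qubits are measured in the computational basis. The record is $(U,b)$. The outcome $b$ has probability $\bra{\psi_b}\rho\ket{\psi_b}$, where $\ket{\psi_b}=U^\dagger\ket b$ is the classical snapshot. A protocol makes $M$ runs. It is \emph{nonadaptive} if its settings are chosen independently of the state, the outcomes and the observable. The settings may be correlated with each other, and the records may be processed in any way.

\emph{Locally Driven Shadow Tomography.}---
Fix an integer $k$ and a number $0<\nu\le1$. Expand a traceless Hermitian operator in Pauli strings, $A=\sum_P A_PP$. We call $A$ \emph{admissible} if each string acts on at most $k$ qubits and, for every site $x$,
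\begin{equation}\label{eq:adm}
\sum_{P\ni x}|A_P|\,(1+\diam P)^\nu\le1 .
\end{equation}
This condition also fixes the unit of time. Finite-range and exponentially decaying interactions are admissible with $\nu=1$. Two-body couplings that decay as $\dist^{-\alpha}$ are admissible when $\alpha>d+\nu$. The \emph{diagonal weight} of $A$ is
\begin{equation}
\kappa(A)=\frac1N\sum_{P\ \mathrm{diagonal}}A_P^2\le1 .
\end{equation}

A \emph{$(T,\kappa)$-setting} is a unitary $U=U_tW$ with the following properties. The preliminary circuit $W$ has a fixed constant depth, and its one- and two-qubit gates need not respect the lattice. The unitary $U_t$ is the evolution for a time $t\le T$ under admissible Hamiltonians $H(s)$. All $H(s)$ commute with an admissible operator $Q$ that has $\kappa(Q)\ge\kappa$. The operator $Q$ may differ from setting to setting.

The main case is a time-independent Hamiltonian, with $Q=H$. The weight $\kappa$ is a positive constant for the Heisenberg model, for the Rydberg Hamiltonian, and for Ising models read out along the Ising axis. For sums of all short-range Pauli strings with bounded, i.i.d., nonzero couplings, it is a constant with probability $1-e^{-\Omega(N)}$. Number-conserving dynamics, static or driven, is covered by $Q=\sum_xZ_x$.

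\emph{Tomography Efficiency Analysis.}---
The hard states are simple. Choose an axis $X$, $Y$ or $Z$ at random for each qubit. Then choose two distinct states $\ket u,\ket v$ uniformly from the resulting product basis, and form the \emph{cat states}
\begin{equation}
\ket{C_\pm}=(\ket u\pm\ket v)/\sqrt2 .
\end{equation}
Up to single-qubit Clifford gates, each is a GHZ state on about half of the qubits and a product state on the rest.

\begin{theorem}\label{thm:main}
There is a constant $c>0$, depending only on $d,k,\nu$ and the depth of $W$, with the following property. Put
\begin{equation}\label{eq:mu}
\mu=c\,\kappa^2N\Big(\frac{\kappa}{1+T}\Big)^{d/\nu}.
\end{equation}
Run any nonadaptive protocol with $M$ $(T,\kappa)$-settings on a random cat state with a uniformly random sign. Any procedure that receives the records and the pair $(u,v)$ finds the sign with probability at most $\frac12+Me^{-\mu}$.
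\end{theorem}

The fidelity with $\ket{C_+}$ is $1$ for one sign and $0$ for the other. Estimating it with error below $1/2$ and success probability $2/3$ therefore takes $M\ge e^\mu/6$ samples. For constant $\kappa$, a polynomial number of samples forces
\begin{equation}
T=\Omega\big((N/\log N)^{\nu/d}\big),
\end{equation}
and a constant number forces $T=\Omega(L^\nu)$.

To prove the theorem, let $\ket u$ be a product of independent, uniformly random single-qubit Pauli eigenstates, and define
\begin{equation}
\|\phi\|_*=\sqrt D\,\E_u|\langle u|\phi\rangle|,\qquad
\scB(U)=\E_b\|\psi_b\|_* .
\end{equation}
Here and below $\E_b$ is the uniform average. By the Cauchy--Schwarz inequality, $\|\phi\|_*\le\|\phi\|$. Our central estimate is the following.

\begin{proposition}\label{prop}
Every $(T,\kappa)$-setting satisfies $\scB(U)\le2e^{-\mu}$.
\end{proposition}

Its proof is in Appendices~\ref{app:conc} and~\ref{app:main}. It combines two inequalities. The first shows that $\|\phi\|_*$ is exponentially small whenever a weak few-body observable takes atypically large values in $\phi$. The second bounds an exponential moment of the change of a slowly varying energy profile. It uses only the continuity equation, which is why long-range interactions are allowed.

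\medskip\noindent\emph{Proof of Theorem~\ref{thm:main}.}
For a fixed setting, the outcome distributions of $C_+$ and $C_-$ have total variation distance
\begin{equation}
\sum_b\big|\mathrm{Re}\,\langle\psi_b|u\rangle\langle v|\psi_b\rangle\big|
\le\sum_b|\langle\psi_b|u\rangle|\,|\langle\psi_b|v\rangle| .
\end{equation}
Fix the axes, and let $y_b\in[0,1]$ be the average of $\sqrt D|\langle\psi_b|u\rangle|$ over the corresponding basis. For independent $u$ and $v$, the right side has mean $\E_by_b^2\le\E_by_b$. Conditioning on $u\ne v$ does not increase this mean, since $\sum_ua_u^2\ge(\sum_ua_u)^2/D$ for real $a_u$. Averaging over the axes gives $\scB(U)$. Given the settings, the $M$ outcomes are independent, so the total variation distance is subadditive. Its mean is at most $2Me^{-\mu}$, and the advantage over guessing is half of it.\qedbox

Randomizing the readout axes, as in Ref.~\cite{HuChoiYou}, removes the assumption on the diagonal part.

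\begin{corollary}
Let each setting be $Ve^{-iHt}W$ with $t\le T$, where $H$ is admissible and $\tau(H^2)\ge\gamma N$. Let $V$ be a product of uniformly random single-qubit Clifford gates, independent of each other and of $H$. Then Theorem~\ref{thm:main} holds with $\kappa=3^{-k}\gamma/2$ and with $M$ replaced by $2M$ in the bound.
\end{corollary}

\pf The setting equals $e^{-iH't}VW$, with $H'=VHV^\dagger$ admissible. The mean of $N\kappa(H')$ is at least $3^{-k}\gamma N$, and changing one gate of $V$ changes it by at most $1$. By McDiarmid's inequality~\cite{McDiarmid}, $\kappa(H')<\kappa$ has probability at most $e^{-2\kappa^2N}\le e^{-\mu}$. The mean total variation distance of one run is thus at most $3e^{-\mu}$.\qedbox

Proposition~\ref{prop} also has a consequence for many-body dynamics. Let $S_\alpha$ be the R\'enyi entropy of the output distribution $p_u(b)=|\bra bU\ket u|^2$.

\begin{corollary}
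Fix a $(T,\kappa)$-setting, and let $\ket u$ be a product of independent random Pauli eigenstates or Haar-random qubit states. With probability at least $1-2e^{-\mu/2}$, we have $S_\alpha\le\ln D-\mu$ for all $\alpha\ge1/2$.
\end{corollary}

\pf The quantity $\sum_b\sqrt{p_u(b)/D}=e^{(S_{1/2}-\ln D)/2}$ has mean $\scB(U)$. Apply Markov's inequality and the monotonicity of $S_\alpha$. Haar-random inputs amount to one more layer in $W$.\qedbox

For a chain with $\nu=1$ and constant $\kappa$, the entropy deficit is $\Omega(N/(1+T))$, and anticoncentration takes time $\Omega(N)$. This is a rigorous counterpart of the linear saturation time seen numerically in Ref.~\cite{Tirrito}.

\emph{Efficiency for Pauli Observables.}---
Now let the settings be independent draws from one ensemble. Following Ref.~\cite{HuYou}, we measure the cost of a Pauli string $P$ by a \emph{sample form factor} $F_P$. We define it as the worst-case variance of the best unbiased single-run estimator, divided by $\Tr P^2=D$. For the GUE, Hu and You obtain $[1-(J_1(2t)/t)^4]^{-1}$ for off-diagonal strings, which approaches the Clifford value $1$ in constant time.

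For Pauli observables we can weaken the assumption on the diagonal part considerably. Say that $H$ has \emph{range $r$} if all its strings have diameter at most $r$. Let $\langle\cdot\rangle_\beta$ denote its Gibbs state. We call $H$ \emph{$(q,\zeta)$-sensitive} if at least $\zeta N$ sites $x$ have a diagonal string $Z\ne I$, supported within distance $r$ of $x$, with
\begin{equation}\label{eq:sens}
\big|\partial_\beta^q\langle Z\rangle_\beta\big|_{\beta=0}\ge\zeta .
\end{equation}
For $q=1$ this says that $Z$ appears in $H$ with a coefficient of modulus at least $\zeta$.

\begin{theorem}\label{thm:pauli}
Consider any ensemble of settings $e^{-iHt}W$, where $t\le T$, $W$ is a product of single-qubit gates, and $H$ is admissible, of range $r$, and $(q,\zeta)$-sensitive. Put $g=2d$ if $q=1$ and $g=d(5q+1)$ otherwise, and let
\begin{equation}
\mu'=\frac{cN}{(T+N^{1/(g+1)})^g}.
\end{equation}
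Then all but a fraction $Ce^{-\mu'/2}$ of the $4^N$ Pauli strings have $F_P\ge e^{\mu'}$. The constants $c,C>0$ depend only on $d,r,q,\zeta$.
\end{theorem}

The proof is in Appendix~\ref{app:pauli}. Up to time $T=N^{1/(g+1)}$, almost every string costs $\exp[\Omega(N^{1/(g+1)})]$ times more than with Clifford measurements.

For a fixed translation-invariant finite-range interaction, the theorem applies with some $r,q,\zeta$ unless the high-temperature series of \emph{every} diagonal string $Z\neq I$ vanishes identically. The XY chain has no diagonal terms, but it is sensitive at order $q=2$. The mixed-field Ising chain has no diagonal terms in the $Y$ basis, a choice used in Ref.~\cite{HouYang} to approach state designs at long times. It is sensitive at order $q=3$, through the string $Y_xY_{x+1}$.

\emph{Optimality of the Exponent.}---
In one dimension, no argument that uses only locality and one conservation law can improve Theorem~\ref{thm:main} by more than a logarithm in the exponent.

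\begin{theorem}\label{thm:upper}
Let $d=1$, and let $N$ and $\ell$ be even with $2\le\ell\le N$. There is an ensemble of settings in which $W$ consists of single-qubit gates, the Hamiltonians $H(s)$ are time-dependent and nearest-neighbor, $Q=\sum_xZ_x$, and $T=O(\ell)$. For every observable $O$, it has an unbiased estimator whose variance in every state is at most $\ell^{CN/\ell}\Tr O^2$. Here $C$ is an absolute constant.
\end{theorem}

The construction is in Appendix~\ref{app:upper}. Within the class of Theorem~\ref{thm:main}, for $d=\nu=\kappa=1$ and $T$ between a large constant and $N$, the optimal value of $\ln M$ thus lies between $\Omega(N/T)$ and $O(N\log T/T)$.

\emph{Summary and Discussions.}---
We have shown that local Hamiltonian evolution cannot match shallow circuits in nonadaptive, ancilla-free shadow tomography when the readout is correlated with the energy. In the GUE model, a memory of the initial basis state makes diagonal observables cheaper at little cost to the others~\cite{HuYou}. On a lattice, a memory that is spread over many regions suppresses coherences exponentially.

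The assumptions indicate where fast protocols can be found. One can break the conservation law by driving. One can let the number of qubits per interaction grow with $N$, as in the designs of Ref.~\cite{Cui}. One can read out along an axis that is blind to the energy, as the commuting circuits of phase shadows do~\cite{Phase}. Clean ancillas and measurements adapted to the target are also outside our theorems.

Two questions remain open. We do not know whether a finite-range Hamiltonian that is insensitive at every order can give efficient shadows in polylogarithmic time. We also have no time-independent Hamiltonian that attains the exponent of Theorem~\ref{thm:main}, since Theorem~\ref{thm:upper} uses driving. For diffusive systems, the picture of Ref.~\cite{LiuZhouChen} suggests the larger exponent $N/T^{d/2}$, which we have not proved.

\onecolumngrid
\appendix

\section{Concentration of few-body observables}\label{app:conc}

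An operator is \emph{$s$-body} if each of its Pauli strings acts on at most $s$ qubits. For any operator $A$, put
\begin{equation}
|A|_1=\sum_P|A_P|,\qquad \omega(A)=\max_x\sum_{P\ni x}|A_P| .
\end{equation}
The first lemma is a standard imaginary-time estimate; compare Ref.~\cite{AKL}.

\begin{lemma}\label{lem:imag}
Let $A$ be $k$-body with $\omega(A)\le1/(8k)$, let $B$ be $2k$-body, and let $|z|\le1/2$. Then $|e^{zA}Be^{-zA}|_1\le2|B|_1$ and $\omega(e^{zA}Be^{-zA})\le2\omega(B)$.
\end{lemma}

\pf Only overlapping strings contribute to a commutator. Hence, if $B'$ is $s$-body, then $[A,B']$ is $(s+k)$-body, and taking the commutator multiplies each of $|\cdot|_1$ and $\omega$ by at most $2(s+k)\omega(A)$. The $j$-fold commutator with $B$ gains at most a factor $(2k\omega(A))^j(j+2)!/2$. The exponential series is therefore bounded by
\[
\sum_{j\ge0}\binom{j+2}{2}(k\omega(A))^j=(1-k\omega(A))^{-3}<2 .
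\]
\qedbox

For a product $u$ of Pauli eigenstates, let $\hat A(u)=\sum_PA_P3^{|P|}\bra uP\ket u$, where $|P|$ is the number of qubits on which $P$ acts. This is the single-qubit shadow estimator of $A$. Parts (a) and (b) of the next lemma are concentration bounds of a known kind~\cite{DePalma,Anshu,KuwaharaSaito}. Part (c) is the operator inequality that we need.

\begin{lemma}\label{lem:conc}
Let $A$ be traceless and Hermitian, and write $\omega=\omega(A)$. Then
\begin{equation}
\textup{(a)}\quad\tau(e^A)\le e^{N\omega^2/2}.
\end{equation}
If $A$ is also $k$-body and $\omega\le3^{-k}/(8k)$, then, with $C_k=16\cdot9^k$,
\begin{equation}
\textup{(b)}\quad\bra be^A\ket b\le e^{\bra bA\ket b+C_kN\omega^2},\qquad
\textup{(c)}\quad D\,\E_u\big[e^{\hat A(u)}\ket u\bra u\big]\preceq e^{C_kN\omega^2}e^A .
\end{equation}
\end{lemma}

\pf (a) Order the sites, let $A_x$ collect the strings whose last site is $x$, and put $A_{<x}=\sum_{y<x}A_y$. Since $\|A_x\|\le\omega$, convexity gives $e^{A_x}\preceq\cosh\omega+A_x\sinh(\omega)/\omega$. The partial trace of $A_x$ at $x$ vanishes. The Golden--Thompson inequality then gives $\tau(e^{A_{<x}+A_x})\le\cosh(\omega)\,\tau(e^{A_{<x}})$. Iterate, and use $\cosh\omega\le e^{\omega^2/2}$.

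(b) and (c) We apply one unital completely positive map $\Phi_x$ at each site. In (b), $\Phi_x$ takes the expectation value in $\ket{b_x}$. In (c), it sends a function $f$ of $u_x$ to the qubit operator $2\E[f(u_x)\ket{u_x}\bra{u_x}]$. This map sends $3\bra{u_x}\sigma\ket{u_x}$ to $\sigma$ for each Pauli matrix $\sigma$. With $\Phi=\bigotimes_x\Phi_x$, both claims take the form $\Phi(e^K)\preceq e^{C_kN\omega^2}e^{\Phi(K)}$, where $K=A$ in (b) and $K=\hat A$ in (c).

Apply the maps to $K$ one at a time. At every stage, and for every value of the remaining classical variables, the result is obtained from $A$ by deleting some tensor factors of each string and multiplying its coefficient by a real number of modulus at most $3^k$. Just before step $x$, write it as $E+B$, where $B$ contains the terms that came from strings $P\ni x$. Put $B'=\Phi_x(B)$. Then $E$ does not involve site $x$, $\omega(E)\le1/(8k)$, and $|B|_1,|B'|_1\le3^k\omega$.

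By Lemma~\ref{lem:imag}, the operators $e^{zE}Be^{-zE}$ and $e^{zE}B'e^{-zE}$ have norm at most $\epsilon:=2\cdot3^k\omega\le1/4$ for $|z|\le1/2$. The Dyson expansion gives
\begin{equation}
X:=e^{-E/2}e^{E+B}e^{-E/2}=I+\int_{-1/2}^{1/2}e^{zE}Be^{-zE}\,dz+X_2,\qquad\|X_2\|\le e^\epsilon-1-\epsilon\le\epsilon^2 .
\end{equation}
The same expansion holds for $X'$, defined with $B'$ in place of $B$. The map $\Phi_x$ commutes with left and right multiplication by functions of $E$, so the first-order terms of $\Phi_x(X)$ and $X'$ agree. Hence $\|\Phi_x(X)-X'\|\le2\epsilon^2$. Also $X'\succeq I/2$, because $e^\epsilon-1\le1/2$. It follows that $\Phi_x(X)\preceq(1+4\epsilon^2)X'$, and so
\begin{equation}
\Phi_x(e^{E+B})\preceq e^{C_k\omega^2}e^{E+B'} .
\end{equation}
The later maps preserve operator order, so these $N$ inequalities can be chained.\qedbox

Taking the normalized trace of (c) and using (a) gives $\E_ue^{\hat A}\le e^{(C_k+1/2)N\omega^2}$. The Cauchy--Schwarz inequality, followed by (c) for $-A$, now yields
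\begin{equation}\label{eq:star}
\|\phi\|_*^2\le\E_u\big[e^{\hat A(u)}\big]\cdot D\,\E_u\big[e^{-\hat A(u)}|\langle u|\phi\rangle|^2\big]
\le e^{(2C_k+1)N\omega^2}\bra\phi e^{-A}\ket\phi
\end{equation}
for every vector $\phi$ and every $A$ as in (c).

\section{Proof of Proposition~\ref{prop}}\label{app:main}

In this appendix, constants depend only on $d,k,\nu$ and the depth of $W$. Choose a site $x_P$ in the support of each string $P\ne I$. For a function $f$ on the lattice, define the modulated charge $Q_f=\sum_Pf(x_P)Q_PP$.

\subsection{Slow change of a modulated charge}

\begin{lemma}\label{lem:slow}
Suppose that $|f|\le1$ and $|f(x)-f(y)|\le\eta\dist(x,y)^\nu$. Let $A=aQ_f$ with $0<a\le1/(8k)$, and let $G=e^{-A/2}U_t^\dagger e^{A/2}$. For every real $p\ge1$,
\begin{equation}
\tau\big((G^\dagger G)^p\big)\le\exp\big(32k^2p^2t^2a^2\eta^2N\big).
\end{equation}
\end{lemma}

\pf Write $H=H(s)$. Each nonzero commutator of strings has the form $Q_PH_{P'}[P,P']=c_{PP'}R$, where $R\ne I$ is a string supported in the union of the overlapping supports of $P$ and $P'$. Since $[Q,H]=0$, the numbers $c_{PP'}$ belonging to a given $R$ sum to zero. In the coefficient of $R$ in $[Q_f,H]$, we may therefore replace $f(x_P)$ by $f(x_P)-f(x_R)$. This difference has modulus at most $\eta(1+\diam P)^\nu(1+\diam P')^\nu$. Now sum over the overlapping pairs with $x\in P$ or $x\in P'$, and use Eq.~\eqref{eq:adm} twice. The result is
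\begin{equation}\label{eq:current}
\omega([Q_f,H])\le4k\eta .
\end{equation}

The operator $G$ is an ordered exponential of $X(s)=ie^{-A/2}H(s)e^{A/2}$. The operator
\begin{equation}
K(s):=X(s)+X(s)^\dagger=-i\int_{-1/2}^{1/2}e^{zA}[A,H(s)]e^{-zA}\,dz
\end{equation}
is traceless and Hermitian. By Lemma~\ref{lem:imag} and Eq.~\eqref{eq:current}, $\omega(K(s))\le8ka\eta$.

We pass from $K$ to $G$ by the exterior-power argument for matrix exponentials~\cite{Cohen}. Let $\lambda_i(\cdot)$ denote eigenvalues in decreasing order. Gr\"onwall's inequality gives $\|G\|^2\le\exp\int_0^t\lambda_1(K(s))\,ds$. Applied to the $j$th exterior power of $G$, it gives
\begin{equation}
\sum_{i\le j}\ln\lambda_i(G^\dagger G)\le\sum_{i\le j}\int_0^t\lambda_i(K(s))\,ds\qquad(1\le j\le D).
\end{equation}
This weak majorization is preserved by the increasing convex function $y\mapsto e^{py}$. Together with Jensen's inequality in $s$, it implies
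\begin{equation}
\tau\big((G^\dagger G)^p\big)\le\frac1t\int_0^t\tau\big(e^{ptK(s)}\big)\,ds .
\end{equation}
Lemma~\ref{lem:conc}(a) completes the proof.\qedbox

\subsection{The profile recorded by the readout}

Let $\ell\ge1$ be a real number such that $L/\ell$ is an integer. Cut the continuous torus into $m=N/\ell^d$ cubes of side $\ell$, with a corner at $\xi$. Set $f_j(x)=\prod_{i=1}^d|\sin(\pi(x_i-\xi_i)/\ell)|$ on cube $j$, and $f_j=0$ elsewhere. For signs $\sigma\in\{\pm1\}^m$, the function $f_\sigma=\sum_j\sigma_jf_j$ is bounded by $1$ and has Lipschitz constant at most $\pi d/\ell$. It therefore satisfies the hypothesis of Lemma~\ref{lem:slow} with $\eta=\pi d\,\ell^{-\nu}$.

Define
\begin{equation}
e_j(b)=\bra bQ_{f_j}\ket b,\qquad v_j=\E_be_j^2=\sum_{P\ \mathrm{diagonal}}f_j(x_P)^2Q_P^2,\qquad Y(b)=\sum_j|e_j(b)| .
\end{equation}
The average of $\sum_jf_j(x)^2$ over $\xi$ is $2^{-d}$, so we can fix $\xi$ with $\sum_jv_j\ge2^{-d}\kappa N$. Each cube contains at most $(2\ell)^d$ sites, so $v_j\le(2\ell)^d$.

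The function $e_j$ is a polynomial of degree at most $k$ in independent signs. Bonami's lemma~\cite{ODonnell} gives $\E_be_j^4\le9^kv_j^2$, and H\"older's inequality then gives $\E_b|e_j|\ge3^{-k}\sqrt{v_j}$. Hence
\begin{equation}
\E_bY\ge c_1\kappa N\ell^{-d/2},\qquad c_1=3^{-k}2^{-3d/2}.
\end{equation}
Flipping one bit changes $Y$ by at most $2$. The exponential form of McDiarmid's inequality~\cite{McDiarmid} gives $\E_be^{-aY}\le e^{-a\E_bY+a^2N/2}$. We take $a=\lambda\ell^{-d/2}$, with $\lambda>0$ below a small constant. Then $a^2N=\lambda^2m$, and
\begin{equation}\label{eq:gain}
\E_be^{-aY}\le e^{-c_1\kappa\lambda m+\lambda^2m/2}.
\end{equation}

\subsection{Completion of the proof}

Put $A_\sigma=aQ_{f_\sigma}$, so that $\omega(A_\sigma)\le a$, and let $G_\sigma$ be the corresponding operator in Lemma~\ref{lem:slow}. For each outcome $b$, let $\sigma(b)$ be the signs of the numbers $e_j(b)$, with $+1$ at zero. Then $\bra bA_{\sigma(b)}\ket b=aY(b)$.

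Since $W$ has constant depth, $W^\dagger A_\sigma W$ is $O(1)$-body and has $\omega=O(a)$. For small $\lambda$ we can apply Eq.~\eqref{eq:star} to this operator and to $\ket{\psi_b}=W^\dagger U_t^\dagger\ket b$. With $\sigma=\sigma(b)$ and $\ket{\varphi_b}=e^{-A_\sigma/2}\ket b$, we obtain
\begin{equation}\label{eq:step1}
\|\psi_b\|_*^2\le e^{C\lambda^2m}\,\big\|e^{-A_\sigma/2}U_t^\dagger\ket b\big\|^2=e^{C\lambda^2m}\bra{\varphi_b}G_\sigma^\dagger G_\sigma\ket{\varphi_b}.
\end{equation}
Lemma~\ref{lem:conc}(b) gives $\|\varphi_b\|^2\le e^{-aY(b)+C_k\lambda^2m}$.

The choice of $\sigma$ depends on $b$, and we handle this dependence with a high moment. For $y\ge0$, $\theta>0$ and $p\ge1$, we have $y\le\theta+\theta^{1-p}y^p$. Apply this inequality to $G_\sigma^\dagger G_\sigma$ with $\theta=e^{\lambda^2m}$. In the second term only, replace $\sigma(b)$ by a sum over all $\sigma$:
\begin{equation}\label{eq:step2}
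\E_b\bra{\varphi_b}G_{\sigma(b)}^\dagger G_{\sigma(b)}\ket{\varphi_b}
\le\theta\,\E_b\|\varphi_b\|^2+\theta^{1-p}\sum_\sigma\tau\big(e^{-A_\sigma}(G_\sigma^\dagger G_\sigma)^p\big).
\end{equation}
By the Cauchy--Schwarz inequality and Lemmas~\ref{lem:conc}(a) and~\ref{lem:slow}, each of the $2^m$ summands is at most
\begin{equation}
\tau(e^{-2A_\sigma})^{1/2}\,\tau\big((G_\sigma^\dagger G_\sigma)^{2p}\big)^{1/2}
\le\exp\big(\lambda^2m+64k^2p^2T^2\eta^2\lambda^2m\big).
\end{equation}
Combining this with Eqs.~\eqref{eq:gain}, \eqref{eq:step1} and~\eqref{eq:step2}, we find a constant $C_2$ such that
\begin{equation}\label{eq:final}
\E_b\|\psi_b\|_*^2\le e^{C_2\lambda^2m}\Big[e^{-c_1\kappa\lambda m}+\exp\big(m-p\lambda^2m+64k^2p^2T^2\eta^2\lambda^2m\big)\Big].
\end{equation}

Choose $\lambda=c_1\kappa/(2C_2)$ and $p=2/\lambda^2+4C_2$. After enlarging $C_2$, this $\lambda$ meets the smallness conditions above. We have $p=O(\kappa^{-2})$, so the condition $128k^2pT^2\eta^2\le1$ holds whenever
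\begin{equation}
\ell\ge\ell_0:=\big(C_3(1+T)/\kappa\big)^{1/\nu},
\end{equation}
for a suitable constant $C_3\ge1$. Under this condition, each of the two terms of Eq.~\eqref{eq:final}, including the prefactor, is at most $e^{-C_2\lambda^2m}$. Thus $\scB(U)^2\le2e^{-C_2\lambda^2m}$.

If $\ell_0\le L$, take $\ell=L/\lfloor L/\ell_0\rfloor$. Then $m\ge N/(2\ell_0)^d$, which proves the proposition. If $\ell_0>L$, then $\mu\le\ln2$ for a small enough $c$, and the claim follows from $\scB(U)\le1$.\qedbox

\section{Proof of Theorem~\ref{thm:pauli}}\label{app:pauli}

In this appendix, constants depend only on $d,r,q,\zeta$. We write $\|A\|_2=\tau(A^\dagger A)^{1/2}$ and $\langle A\rangle_\psi=\bra\psi A\ket\psi$.

\subsection{Reduction to the Pauli spectrum of the snapshots}

Put $w_P=\E_U\E_b\langle P\rangle_{\psi_b}^2$. An estimator $\hat o$ that is unbiased on the states $I/D$ and $(I+P)/D$, with $P\ne I$, satisfies $\E_U\E_b[\hat o]=0$ and $\E_U\E_b[\hat o\,\langle P\rangle_{\psi_b}]=1$. By the Cauchy--Schwarz inequality, its variance on $I/D$ is at least $1/w_P$. Hence $F_P\ge1/(Dw_P)$. By Markov's inequality, it suffices to prove that
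\begin{equation}\label{eq:goal}
\E_P\sqrt{Dw_P}\le Ce^{-\mu'}
\end{equation}
for a uniformly random string $P$.

For a pure state $\psi$, the numbers $\Xi_\psi(P)=\langle P\rangle_\psi^2/D$ form the outcome distribution of a site-by-site Bell measurement of $\psi\otimes\psi^*$. Let $\chi(P,R)=1$ if the strings $P$ and $R$ commute, and $-1$ otherwise. Then
\begin{equation}\label{eq:fourier}
\sum_P\Xi_\psi(P)\chi(P,R)=\frac1D\sum_P\langle P\rangle_\psi\langle RPR\rangle_\psi=\langle R\rangle_\psi^2 .
\end{equation}
The left side of Eq.~\eqref{eq:goal} is the overlap $\sum_P\sqrt{\Xi(P)\Xi_0(P)}$ between $\Xi=\E_U\E_b\Xi_{\psi_b}$ and the uniform distribution $\Xi_0$. This overlap can only increase when we pass to marginals.

Take $\ell=\lceil C_4(T+N^{1/(g+1)})\rceil$ with $C_4$ large. If $\ell>L/2$, then $\mu'=O(1)$ and Eq.~\eqref{eq:goal} is trivial. Otherwise, partition the torus into boxes with sides between $\ell$ and $2\ell$. Put $\delta=\zeta/(12d)$. The \emph{core} of a box consists of its sites at distance more than $\delta\ell$ from the other boxes. A site is \emph{deep} if this distance exceeds $3\delta\ell$. At most $6d\delta N$ sites are not deep, so at least $\zeta N/2$ deep sites satisfy Eq.~\eqref{eq:sens}.

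Delete the terms of $H$ that join different boxes, and call the result $H'=\sum_jH_j$. Let $\psi_b'$ and $\Xi'$ be defined with $H'$ in place of $H$. We use the Lieb--Robinson bound~\cite{LR,HastingsKoma} in the following form: for a Hamiltonian of range $r$ with $\omega(H)\le1$, an operator $O$, and a string $P$ of diameter at most $r$,
\begin{equation}
\big\|[e^{iHs}Oe^{-iHs},P]\big\|\le C\|O\|\,e^{C|s|-c\dist(O,P)} .
\end{equation}
By Duhamel's formula, the reduced states of $\psi_b$ and $\psi_b'$ on the union of the cores differ by at most $CNe^{-c\ell}$ in trace norm. The marginals of $\Xi$ and $\Xi'$ on the cores then differ by at most $2CNe^{-c\ell}$ in $\ell_1$ norm. Their overlaps with the uniform distribution differ by at most the square root of this quantity.

Let $\scR_j$ be the set of strings $R\ne I$ in core $j$ whose support can be covered by $q$ sets of diameter at most $r$. Then $|\scR_j|\le C\ell^{dq}$. For a fixed setting, put
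\begin{equation}
y_j=\sum_{R\in\scR_j}\E_b\langle R\rangle_{\psi_b'}^2,\qquad\Theta_j(P)=\sum_{R\in\scR_j}\chi(P,R).
\end{equation}
We show below that every setting satisfies $\sum_jy_j\ge y$, where
\begin{equation}\label{eq:signal}
y=cN\ell^{-d}\quad(q=1),\qquad y=cN\ell^{-d(2q+1)}\quad(q>1).
\end{equation}

Let $0<\lambda\le1/(2\max_j|\scR_j|)$. The function $h(P)=\prod_j(1-\lambda\Theta_j(P))$ is positive, depends only on the cores, and does not depend on the setting. For a fixed setting and uniform $b$, the state $\psi_b'$ is a product of independent states of the boxes. Equation~\eqref{eq:fourier} therefore gives $\E_{\Xi'}h=\E_U\prod_j(1-\lambda y_j)\le e^{-\lambda y}$.

Under $\Xi_0$, the variables $\Theta_j$ are independent, with mean zero and variance $|\scR_j|$. Since $1/(1-z)\le1+z+2z^2$ for $|z|\le1/2$, we get $\E_{\Xi_0}h^{-1}\le\exp(2\lambda^2\sum_j|\scR_j|)$. The squared overlap of the two core marginals is at most $\E_{\Xi'}h\cdot\E_{\Xi_0}h^{-1}$. Using $\sum_j|\scR_j|\le CN\ell^{d(q-1)}$, we choose $\lambda=c'\ell^{-d}$ for $q=1$ and $\lambda=c'\ell^{-3dq}$ for $q>1$, with $c'$ small. This gives
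\begin{equation}
\E_P\sqrt{Dw_P}\le e^{-cN/\ell^g}+C\sqrt N\,e^{-c\ell}.
\end{equation}
Since $\ell\ge N^{1/(g+1)}$, Eq.~\eqref{eq:goal} follows.

\subsection{Local signal in the snapshots}

It remains to prove Eq.~\eqref{eq:signal}. The sum of $\langle R\rangle^2$ over all strings with a given support is invariant under single-qubit unitaries, so we may take $W=I$. Write $U'=e^{-iH't}$. If $B$ is a Hermitian combination of strings in $\scR_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E_b\langle B\rangle_{\psi_b'}^2\le\|B\|_2^2\,y_j .
\end{equation}

\emph{Order $q=1$.} Choose a function $f_j$ with values in $[0,1]$ and Lipschitz constant $C/\ell$. Let it equal $1$ within distance $r$ of the deep sites of box $j$, and vanish within distance $r$ of the complement of core $j$. The operator $B_j=(H_j)_{f_j}$ is a combination of strings in $\scR_j$, and $\|B_j\|_2^2\le(2\ell)^d$. The argument for Eq.~\eqref{eq:current} gives $\omega([B_j,H_j])\le C/\ell$. Hence $\|[B_j,H_j]\|_2\le C\ell^{d/2-1}$, and
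\begin{equation}
\|U'B_jU'^\dagger-B_j\|_2\le CT\ell^{d/2-1}.
\end{equation}
Let $(\cdot)_d$ denote the diagonal part, which is an orthogonal projection. We have $\E_b\langle B_j\rangle_{\psi_b'}^2=\|(U'B_jU'^\dagger)_d\|_2^2$. The sensitive deep sites give $\sum_j\|(B_j)_d\|_2^2\ge cN$, because one string can serve only a bounded number of sites. By the triangle inequality,
\begin{equation}
\Big(\sum_j\E_b\langle B_j\rangle_{\psi_b'}^2\Big)^{1/2}\ge\sqrt{cN}-CT\sqrt N/\ell\ge\tfrac12\sqrt{cN}.
\end{equation}
Equation~\eqref{eq:cs} now gives $\sum_jy_j\ge cN\ell^{-d}$.

\emph{Order $q>1$.} At least $cN\ell^{-d}$ boxes contain a sensitive deep site. Fix such a box $j$, with its string $Z$, and put
\begin{equation}
B=\partial_\beta^q\big[e^{-\beta H_j}/\tau(e^{-\beta H_j})\big]_{\beta=0}.
\end{equation}
This is a traceless polynomial of degree $q$ in $H_j$, with $\|B\|\le C\ell^{dq}$. The derivative in Eq.~\eqref{eq:sens} is a polynomial of degree $q$ in the couplings. A monomial can occur in it only if all its strings are connected to $Z$ through overlaps among themselves, since otherwise the Gibbs state of those strings factorizes. The derivative is thus the same for $H$ and $H_j$, so $|\tau(ZB)|\ge\zeta$.

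Since $B$ commutes with $U'$, we also have $|\tau(U'^\dagger ZU'B)|\ge\zeta$. Let $B_c$ be the part of $B$ that is supported in the core. It is a combination of strings in $\scR_j$, and $\|B_c\|_2\le\|B\|_2$. By the Lieb--Robinson bound, $U'^\dagger ZU'$ lies within $Ce^{-c\ell}$ of an operator supported in the core. For $C_4$ large, it follows that
\begin{equation}
\zeta/2\le|\tau(U'^\dagger ZU'B_c)|=\big|\E_b\bra bZ\ket b\,\langle B_c\rangle_{\psi_b'}\big|\le\|B_c\|_2\sqrt{y_j}.
\end{equation}
Thus $y_j\ge c\ell^{-2dq}$ in each of these boxes, which proves Eq.~\eqref{eq:signal}.\qedbox

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The construction combines random diagonal phases~\cite{Nakata,Phase} with the number-conserving fermionic measurements of Ref.~\cite{Low}. Divide the chain into at most $N/\ell$ blocks of even lengths between $\ell$ and $2\ell$. Let $W$ be a product of random single-qubit Clifford gates. After $W$, treat the blocks independently. On a block of $n=2h$ sites, do nothing with probability $1/2$. Otherwise, apply the diagonal unitary
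\begin{equation}
\ket x\mapsto\exp\Big(i\sum_{i\le l}\theta_{il}x_ix_l\Big)\ket x
\end{equation}
with independent uniform phases $\theta_{il}$, followed by the free-fermion unitary associated with a Haar-random element of $\mathrm U(n)$. Both unitaries have nearest-neighbor, number-conserving circuits of depth $O(n)$, given by a swap network and by Givens rotations~\cite{Kivlichan}. Each layer is generated in constant time by an admissible Hamiltonian that commutes with $Q$.

\subsection{Moments of a block}

Suppose that the block is active and that its outcome has Hamming weight $h$. Its snapshot $\psi$ is a Haar-random Slater determinant $\varphi$ multiplied by the random phases.

A multiset of three bit strings is determined by its sums of $x_ix_l$ over $i\le l$. Indeed, the column sums identify the constant columns. Each other column has one minority row, and the pair sums show which columns share that row. The phase average of $\psi_{x_1}\psi_{x_2}\psi_{x_3}\bar\psi_{y_1}\bar\psi_{y_2}\bar\psi_{y_3}$ therefore vanishes unless the two multisets of indices agree. The same holds for pairs.

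By Schur's lemma, $\E(\ket\varphi\bra\varphi)^{\otimes j}=\Pi_j/D_j$. Here $\Pi_j$ projects onto the irreducible representation of $\mathrm U(n)$ whose diagram has $h$ rows and $j$ columns. Weyl's formula gives its dimension:
\begin{equation}
D_j=\prod_{i,l=1}^h\frac{j+i+l-1}{i+l-1},\qquad\frac{D_{j+1}}{D_j}=\frac{(2h+j)!\,j!}{((h+j)!)^2}.
\end{equation}
Thus $D_1=\binom nh$, $D_2\le D_1^2$, and $D_3\ge D_1^3/n^C$. Every basis state of weight $h$ is a Slater determinant, so $\E|\varphi_x|^6=1/D_3$. H\"older's inequality gives
\begin{equation}\label{eq:third}
\E|\varphi_x|^2|\varphi_y|^2|\varphi_z|^2\le1/D_3 .
\end{equation}

For the second moment, view the two copies as the two spin states of a fermion. By skew Howe duality~\cite{Howe}, $\Pi_2$ projects onto total spin zero. If $x$ and $y$ differ at $2s$ sites, then $\ket x\otimes\ket y$ has $s$ unpaired up spins and $s$ unpaired down spins. By permutation symmetry, its singlet weight is the number of singlets divided by $\binom{2s}s$, which equals $1/(s+1)$. Hence
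\begin{equation}\label{eq:second}
\Gamma_{xy}:=\E|\varphi_x|^2|\varphi_y|^2=\frac1{(s+1)D_2}\ge\frac1{nD_1^2}.
\end{equation}

\subsection{Estimator and variance}

For an idle block with outcome $b$, record $\hat\rho=2\ket b\bra b$. For an active block, record $0$ unless the outcome has weight $h$, and in that case record
\begin{equation}
\hat\rho=2\sum_{x\ne y,\ |x|=|y|=h}\frac{\psi_x\bar\psi_y}{D_1\Gamma_{xy}}\ket x\bra y .
\end{equation}
By the phase average, $\E\hat\rho=\mathcal P(\rho)$, where $\mathcal P$ keeps the diagonal entries and the entries between strings of weight $h$. From now on, $\hat\rho$ and $\mathcal P$ denote tensor products over the blocks. The identity $\E\hat\rho=\mathcal P(\rho)$ persists by linearity, where $\rho$ is the state after $W$.

The second moment $\E|\Tr O\hat\rho|^2$ is the sum of $\rho_{zz'}O_{yx}\bar O_{y'x'}$ against a product of nonnegative kernels, one for each block. The active part of a kernel vanishes unless $x\ne y$, $x'\ne y'$ and $\{z',x,y'\}=\{z,y,x'\}$ as multisets. By Eqs.~\eqref{eq:third} and~\eqref{eq:second}, it is at most $2n^2D_1^3/D_3$. The idle part equals $2$ when all six indices agree, and vanishes otherwise. The kernel is therefore at most
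\begin{equation}
n^C\big(\delta_{zz'}\delta_{xx'}\delta_{yy'}+\delta_{z'y}\delta_{xx'}\delta_{y'z}+\delta_{z'x'}\delta_{xz}\delta_{yy'}\big).
\end{equation}
Use $|\rho_{zz'}|\le a_za_{z'}$, where $a_z=\sqrt{\rho_{zz}}$ is a unit vector, and choose one of the three terms in each block. What remains is a contraction of the four tensors $a$, $a$, $(|O_{yx}|)$ and $(|O_{y'x'}|)$, in which each index joins two different tensors. Repeated use of the Cauchy--Schwarz inequality bounds it by the product of their Euclidean norms, which is $\Tr O^2$. After enlarging $C$,
\begin{equation}\label{eq:var}
\E|\Tr O\hat\rho|^2\le\ell^{CN/\ell}\Tr O^2 .
\end{equation}

Finally, we average over $W$. The self-adjoint map $\mathcal T(\rho)=\E_WW^\dagger\mathcal P(W\rho W^\dagger)W$ is a product over the blocks and is diagonal in the Pauli basis. On one block, its eigenvalue at $P$ is the expected fraction of the nonzero entries of $WPW^\dagger$ that $\mathcal P$ keeps. This fraction is $1$ if $WPW^\dagger$ flips no qubit. If it flips $2s>0$ qubits, the fraction is
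\[
2^{-n}\binom{2s}s\binom{n-2s}{h-s}\ge(n+1)^{-2}.
\]
The number of flipped qubits is even with probability $(1+(-1/3)^{|P|})/2\ge1/3$. Each block eigenvalue is thus at least $1/(3(n+1)^2)$. The estimator
\begin{equation}
\hat o=\Tr\big[W\mathcal T^{-1}(O)W^\dagger\hat\rho\big]
\end{equation}
has mean $\Tr[\mathcal T^{-1}(O)\mathcal T(\rho)]=\Tr O\rho$, where $\rho$ is now the input state. Equation~\eqref{eq:var} bounds its second moment by $\ell^{CN/\ell}\Tr[\mathcal T^{-1}(O)^2]\le\ell^{C'N/\ell}\Tr O^2$.\qedbox

\end{document}
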